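# Sharp torque thresholds and funnel tracking for drill strings with dry friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much torque at the top of a drill string is needed to turn the bit. The string is uniform, starts unstressed and at rest, and is subject to distributed Coulomb friction of total size $M$. The input is arbitrary apart from a bound $|u|\le U$. We prove that the bit never moves if $U\le M/3$, and that the torque on a locked bit is bounded for all inputs if, and only if, $U\le M/2$. Exact rotation at a constant speed requires a torque of at least $M$. In contrast, if the bit has no static friction and $U>M/3$, then a saturated output feedback with fast switching tracks every sufficiently small constant speed with any prescribed ultimate accuracy. With unbounded switching frequency, the tracking is asymptotic. For such a bit, $M/3$ is therefore the exact threshold for tracking. The controller also covers bits with static friction $A$, provided that $U>\max\{(M+A)/3,A\}$.

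**Keywords:** drill string, Coulomb friction, wave equation, input constraints, resonance, funnel control

## 1 Introduction

In long deviated wells, much of the applied torque is lost to dry friction along the borehole wall. Distributed Coulomb models of this effect have been validated against field data [1]. Berger, Govindaraj, Mitra and Reis [3] established well-posedness for a drill string model with set-valued monotone friction. For smooth friction laws, they also designed a funnel controller in the sense of [9], which keeps a delay-corrected error of the bit velocity within prescribed bounds. Their input is bounded, but the bound cannot be prescribed.

We consider their model with constant coefficients and Coulomb friction,

$$
\begin{aligned}
\rho\,\phi_{tt}(\xi,t)&\in G\phi_{\xi\xi}(\xi,t)-\mu\operatorname{Sgn}(\phi_t(\xi,t)),\qquad 0<\xi<\ell,\\
J\phi_{tt}(\ell,t)&\in-\Gamma G\phi_\xi(\ell,t)-F_e(\phi_t(\ell,t)),\\
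G\phi_\xi(0,t)&=u(t),\qquad \phi(\cdot,0)=\phi_t(\cdot,0)=0,\\
y(t)&=\phi_t(\ell,t),\qquad z(t)=\phi_t(0,t).
\end{aligned}\tag{1.1}
$$

Here $\phi$ is the rotary angle, $u$ the applied torque, $y$ the bit velocity and $z$ the measured top velocity. The constants $\rho,G,\mu,\ell,J,\Gamma$ are positive, and $M:=\mu\ell$ is the total wall friction. The bit friction $F_e$ is monotone with $F_e(0)=\Gamma[-A,A]$, see Assumption 2.1. A static balance suggests that turning the bit takes the torque $M+A$.

It is known that waves do better. Rods with external dry friction have been analyzed for steps, impacts and periodic step loads by Nikitin and coauthors [11, 12, 13]; see the review in [2]. In particular, a short pulse reaches the far end of an unstressed rod once its amplitude is about $M/2$ [2, Eq. (12)], and periodic step loads can excite resonance. For a single mass, a resonance threshold under Coulomb friction goes back to Den Hartog [5]. The unforced string is studied in [4, 7, 8]. The smoothing of nonlinearities by dither is classical [15], and sliding below the Coulomb load has been found in elastodynamic contact with opening waves [14]. The results on rods concern particular loads. We are not aware of sharp bounds that hold for all bounded inputs.

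We obtain three results for (1.1) under the constraint $|u|\le U$.

1. If $U\le M/3$, then no input moves the bit. For $A=0$ the factor $1/3$ is optimal (Theorem 3.2 and Corollary 3.4).
2. If $U\le M/2$, then no input exerts more than $116M$ on a locked bit. If $U>M/2$, then a square wave exerts an unbounded torque (Theorem 3.3). The second statement is a resonance of the known kind; the new part is the first.
3. If $U>\max\{(M+A)/3,A\}$, then every sufficiently small constant speed can be tracked asymptotically (Theorem 4.3 and Corollary 4.4). Exact tracking takes at least $M+A$ (Proposition 4.1).

Thus, for $A=0$, an arbitrarily small tolerance in the tracking of a slow rotation reduces the required torque by a factor of almost three.

### 1.1 Control objective

Given $U>0$ and a constant reference $\Omega>0$, we seek a feedback of $z$ such that $|u(t)|\le U$ and $|y(t)-\Omega|<\psi(t)$ for all $t\ge0$. The funnel boundary is $\psi(t)=C(1+t)^{-1/4}+\lambda$, where $\lambda>0$ is prescribed and $C$ must not depend on $\lambda$. No correction term is added to the error. The controller may use $M$, $\rho G$ and $F_e(\Omega)/\Gamma$.

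### 1.2 Notation

We set $\operatorname{Sgn}(s)=\{s/|s|\}$ for $s\ne0$ and $\operatorname{Sgn}(0)=[-1,1]$. Further, $s_\pm=\max\{\pm s,0\}$, and $\operatorname{sat}_U$ is the projection onto $[-U,U]$. An input is *$U$-admissible* if it is measurable and $|u|\le U$. Relations between measurable functions hold almost everywhere.

### 1.3 Organization of the article

Section 2 contains the solution concept and a lemma on the interaction of waves. The thresholds for the open-loop system are derived in Section 3. The controller and its feasibility proof are given in Section 4, followed by an example in Section 5 and conclusions in Section 6.

## 2 Riemann invariants and wave interactions

### 2.1 Normalization and solutions

Let $c=\sqrt{G/\rho}$ and $x=\xi/\ell$. We measure time in units of $\ell/c$, torques in units of $M$, and velocities in units of $M/(\rho c)$. We also reverse the sign of $u$, so that a positive input drives the string forward. The names $t,u,y,z,U,A,\Omega$ are kept. In the variables

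$$r=\frac{\rho c\,\phi_t-G\phi_\xi}{M},\qquad w=\frac{-\rho c\,\phi_t-G\phi_\xi}{M},$$

the velocity is $(r-w)/2$, the transmitted torque is $(r+w)/2$, and (1.1) becomes

$$(\partial_t+\partial_x)r=-f,\qquad(\partial_t-\partial_x)w=f,\qquad f\in\operatorname{Sgn}(r-w),\tag{2.1}$$

$$r(0,t)+w(0,t)=2u(t),\qquad r(1,t)-w(1,t)=2y(t),\tag{2.2}$$

$$m\dot y(t)=r(1,t)-y(t)-h(t),\qquad h(t)\in H(y(t)).\tag{2.3}$$

Here $m=J/(\Gamma\rho\ell)$ and $H(s)=F_e(Ms/(\rho c))/(\Gamma M)$. The measured output is $z=u-w(0,\cdot)$. Unless stated otherwise, the initial data are zero.

**Assumption 2.1.** $H=A\operatorname{Sgn}+H_0$, where $A\ge0$ and $H_0:\mathbb R\to\mathbb R$ is bounded, nondecreasing and Lipschitz continuous with $H_0(0)=0$.

This assumption is in force throughout. We also use two variants of the system, in which (2.3) is replaced by another condition:

- the *locked bit*, $y=0$;
- the *absorbing end*, $w(1,\cdot)=0$.

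A *solution* consists of measurable functions $r,w$, bounded on bounded time intervals, and measurable selections $f,h$. We require that $r$ and $w$ are Lipschitz continuous and satisfy (2.1) along almost every descending line $t-x=\text{const}$ and ascending line $t+x=\text{const}$, respectively. Traces are taken along these lines. In (2.3), $y$ is locally Lipschitz continuous. Strong solutions in the sense of [3] with zero initial data are solutions in this sense.

Let $(r_1,w_1)$ and $(r_2,w_2)$ solve the transport equations in (2.1) with bounded sources $f_1$ and $f_2$. Put $\tilde r=r_1-r_2$, $\tilde w=w_1-w_2$ and $g=f_2-f_1$. For $\varphi\in C^1(\mathbb R)$, integration along characteristics gives

$$\frac{d}{dt}\int_0^1\big(\varphi(\tilde r)+\varphi(\tilde w)\big)dx=\big[\varphi(\tilde w)-\varphi(\tilde r)\big]_{x=0}^{x=1}+\int_0^1 g\,\big(\varphi'(\tilde r)-\varphi'(\tilde w)\big)dx.\tag{2.4}$$

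If both pairs obey the friction law and $\varphi$ is convex, then the last integral is nonpositive, because $g>0$ implies $\tilde r\le\tilde w$ and $g<0$ implies $\tilde r\ge\tilde w$. Estimates of this type are due to Haraux [7].

Suppose in addition that both pairs satisfy the second condition in (2.2) and the differential equation in (2.3), with differences $\tilde y$ and $\tilde h$. Then $E:=\int_0^1(\tilde r^2+\tilde w^2)\,dx+2m\tilde y^2$ satisfies

$$\dot E=\tilde r(0,t)^2-\tilde w(0,t)^2+2\int_0^1g\,(\tilde r-\tilde w)\,dx-4\tilde h\tilde y.\tag{2.5}$$

**Proposition 2.2.** Let $\Phi(t,w)$ be measurable in $t$ and $1$-Lipschitz in $w$, with $\Phi(\cdot,0)$ bounded. With the top condition $r(0,t)=\Phi(t,w(0,t))$ and bounded initial data, the system and both of its variants have a unique solution on every time interval $[0,T]$.

The open-loop case is $\Phi(t,w)=2u(t)-w$.

*Proof.* Uniqueness follows from (2.5). For the variants, we omit the terms $2m\tilde y^2$ and $4\tilde h\tilde y$; the boundary term at $x=1$ in (2.4) is then nonpositive.

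For existence, replace $\operatorname{Sgn}$ by its Yosida approximation $S_\delta(s)=s/\max\{|s|,\delta\}$. On short time intervals, integration along characteristics gives a contraction in the supremum norm. The friction terms are bounded uniformly in $\delta$. Hence the solutions extend to $[0,T]$ and are bounded there uniformly in $\delta$.

Since $S_\delta(s)s\ge|s|-\delta$, we have $(S_\delta(s)-S_{\delta'}(s'))(s-s')\ge-\delta-\delta'$. By (2.5), the states converge in $L^2$, uniformly in time, as $\delta\to0$. The boundary traces also converge in $L^2$, because $r$ and $w$ are $1$-Lipschitz along their characteristics. Passing to weak-$*$ limits of the friction terms along a subsequence, we obtain $|f|\le1$ and $f(r-w)=|r-w|$, and likewise $h\in H(y)$. ∎

### 2.2 Broken characteristics

For $s\in(0,1)$, the path $x_s(t)=\operatorname{dist}(t-2s,2\mathbb Z)$ travels up and down the string with period $2$. Let $\gamma_s(t)$ be the value of $r$ on this path while it descends, and the value of $w$ while it ascends. Set

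$$q_s(t)=(-1)^{\lfloor t/2-s\rfloor}\gamma_s(t),\qquad N_k(s)=|q_s(2k)|.$$

By (2.2), $q_s$ has a jump of size $2|u|$ at the top and one of size $2|y|$ at the bit. In between, it is $1$-Lipschitz. The next lemma counts pairwise encounters of waves, an idea familiar from Glimm's interaction estimate [6].

**Lemma 2.3.** Consider a solution of (2.1), (2.2) with $|u|\le U$. Let $k\ge0$ and $B\ge2+2U+2\sup_{[2k,2k+2]}|y|$. Then $q_s$ varies by at most $B$ on $[2k,2k+2]$, and there is an antisymmetric measurable function $K:(0,1)^2\to[-1,1]$ with the following properties.

(a) $K(s,s')=-1$ whenever $N_k(s)>\max\{3B,\,N_k(s')+2B\}$.

(b) If $N_k(s)>3B$, then

$$N_{k+1}(s)-N_k(s)=-1+\int_0^1K(s,s')\,ds'+\big(\text{sum of the two jumps of }|q_s|\big).$$

*Proof.* The bound on the variation is clear. Two paths $s\ne s'$ meet exactly when $t\equiv s+s'\pmod 1$, hence twice per period. The sign factors in $q_s$ and $q_{s'}$ agree at one of these meetings and differ at the other. At each meeting, (2.1) gives

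$$\dot\gamma_s=-\dot\gamma_{s'}\in-\operatorname{Sgn}(\gamma_s-\gamma_{s'}).$$

For $N_k(s)>3B$, define $K(s,s')$ as $1$ plus the sum of the values of $\frac{d}{dt}|q_s|$ at the two meetings with $s'$. Substituting $s'\equiv t-s \pmod 1$ in the time integral of $\frac{d}{dt}|q_s|$ yields (b). At least one of the following two cases occurs.

*Case $N_k(s')>B$.* Neither $q_s$ nor $q_{s'}$ changes sign during the period. Hence $\gamma_s$ and $\gamma_{s'}$ have opposite signs at one meeting, where both moduli have derivative $-1$. At the other meeting they have equal signs, and the moduli have opposite derivatives in $[-1,1]$. Therefore $|K(s,s')|\le1$, and $K(s,s')=-K(s',s)$ if both are defined.

*Case $N_k(s)>N_k(s')+2B$.* Then $|q_s|>|q_{s'}|$ throughout the period. So $|q_s|$ has derivative $-1$ at both meetings, and $K(s,s')=-1$.

It remains to extend $K$ by antisymmetry, and by zero where both $N_k(s)$ and $N_k(s')$ are at most $3B$. ∎

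## 3 The open-loop system

### 3.1 The depth reached by a bounded torque

The key observation is that, without reflection from the bottom, the returning wave never exceeds the input bound.

**Lemma 3.1.** For the absorbing end and every $U$-admissible input, $|w(0,t)|\le U$.

*Proof.* We write $r,w,f$ as functions of $\alpha=(t-x)/2$ and $\beta=(t+x)/2$, so that $r_\beta=-f$ and $w_\alpha=f$. The ascending line with parameter $\beta>0$ is given by $\alpha_0(\beta)\le\alpha\le\beta$, where $\alpha_0(\beta)=\max\{-\beta,\beta-1\}$. On it, $w$ starts from the value $0$. We discard the null set of lines on which the equations fail.

*Step 1.* We show that

$$|w(\alpha,\beta')-w(\alpha,\beta)|\le|\beta'-\beta|\tag{3.1}$$

whenever both values are defined. At the smallest such $\alpha$, one value is zero and the other has modulus at most $|\alpha_0(\beta')-\alpha_0(\beta)|\le|\beta'-\beta|$.

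Suppose that $w(\alpha,\beta')-w(\alpha,\beta)>|\beta'-\beta|$. As $r(\alpha,\cdot)$ is $1$-Lipschitz, it follows that $(r-w)(\alpha,\beta')<(r-w)(\alpha,\beta)$, and hence $f(\alpha,\beta')\le f(\alpha,\beta)$. The difference $w(\alpha,\beta')-w(\alpha,\beta)$ is thus nonincreasing in $\alpha$ wherever it exceeds $|\beta'-\beta|$. Together with the same argument for $\beta$ and $\beta'$ interchanged, this proves (3.1).

*Step 2.* By (3.1), the trace $w_0(\beta)=w(\beta,\beta)$ has a Lipschitz continuous representative, and $w_0(0)=0$. Suppose that $w_0>U+\delta$ on an interval $I$ of length less than $\min\{\delta/2,1\}$, where $\delta>0$. For $\alpha<\beta$ in $I$, the top condition gives

$$r(\alpha,\beta)\le2U-w_0(\alpha)+\delta/2<U<w_0(\beta)-\delta/2\le w(\alpha,\beta).$$

Hence $f(\alpha,\beta)=-1$. For $\beta<\beta'$ in $I$, (3.1) then yields

$$w_0(\beta')=w(\beta,\beta')-(\beta'-\beta)\le w(\beta,\beta)=w_0(\beta).$$

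So $w_0$ is locally nonincreasing on the open set $\{w_0>U\}$. Since $w_0(0)=0$, this set is empty. The lower bound follows by changing the sign of $u$. ∎

**Theorem 3.2.**

(a) If $U\le1/3$, then for every $U$-admissible input the solution of (2.1)–(2.3) satisfies
$$y\equiv0,\qquad|z|\le2U,\qquad |r(x,t)|,\ |w(x,t)|\le(3U-x)_+.$$

(b) Let $U\le1/2$, and let $u=U$ on $[0,2U)$ and $u=-U$ afterwards. Then for the locked bit, $\|r(x,\cdot)\|_\infty\ge3U-x$ for every $x\in[0,1]$.

*Proof.* (a) Consider first the solution for the absorbing end. Lemma 3.1 gives $|z|\le 2U$ and $|r(0,t)|\le3U$. The functions $r_2=w_2=(3U-x)_+$ solve (2.1) with $f_2=\mathbf 1_{\{x<3U\}}$.

Apply (2.4) with $\varphi(s)=s_+^2$. The boundary term is at most $\varphi(\tilde w(1,t))+\varphi(\tilde r(0,t))=0$. Hence $r,w\le(3U-x)_+$, and the lower bounds follow by symmetry. Since $3U\le1$, we get $r(1,\cdot)=w(1,\cdot)=0$. Thus $(r,w)$ also solves (2.1)–(2.3) with $y=h=0$, and uniqueness gives the claim.

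(b) Up to time $2U$, the solution is the classical step response (cf. [2, 12]). It vanishes for $t<x$, and

$$r=2U-\tfrac{t+x}2,\qquad w=\tfrac{t-x}2,\qquad f=1\qquad\text{for }x<t<2U.$$

In particular, $w(x,2U)=(U-x/2)_+$. For small $s>0$, the bound $|f|\le1$ gives $w(0,2U+s)\ge U-3s/2$. Consequently $r(0,2U+s)\le-3U+3s/2$, and

$$r(x,2U+s+x)\le-3U+x+3s/2.$$

Letting $s\to0$ completes the proof. ∎

In physical units, for $U\le M/3$, a static torque reaches the depth $U/\mu$ and a step reaches $2U/\mu$. A single reversal reaches $3U/\mu$, and no input reaches further.

### 3.2 Resonance against a locked bit

The torque on a locked bit is $r(1,t)$.

**Theorem 3.3.** Let the bit be locked.

(a) If $U\le1/2$, then $|r|,|w|\le116$ for every $U$-admissible input.

(b) If $U>1/2$ and $u=(-1)^kU$ on $[2k,2k+2)$, then $|r(1,t)|\ge k(2U-1)$ on $(2k-1,2k+1)$ for all $k\ge1$.

*Proof.* (a) *Step 1 (A discrete inequality).* Apply Lemma 2.3 with $B=3$. Put $n_k=(N_k-12)_+$ and $\delta_k(s)=\int_0^1K(s,s')\,ds'$, where $K$ belongs to the $k$th period. Then $|\delta_k|\le1$ and $\int\delta_k=0$.

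If $N_k(s)\le9$, then $n_{k+1}(s)=0$. Otherwise Lemma 2.3(b) applies, and the jumps contribute at most $2U\le1$. In both cases,

$$n_{k+1}\le(n_k+\delta_k)_+,\qquad n_0=0.\tag{3.2}$$

Moreover, $K(s,s')=-1$ if $n_k(s)>n_k(s')+6$. Let $\nu_k$ be a median of $n_k$. Then

$$\delta_k(s)\le0\ \text{ if }n_k(s)>\nu_k+6,\qquad\delta_k(s)\ge0\ \text{ if }n_k(s)<\nu_k-6.\tag{3.3}$$

Set $V_k=\int n_k$, $Q_k=\int n_k^2$ and $X_k=\|n_k\|_\infty$. Fix a finite horizon, and let $V,Q,X$ be the maxima of these quantities up to that horizon.

*Step 2 (The supremum).* By (3.2) and (3.3), $X_{k+1}\le\max\{X_k,\nu_k+7\}$. Since $\nu_k\le2V_k$, we obtain $X\le2V+7$.

*Step 3 (The mean).* If $\nu_k>7$, then (3.3) gives $n_k+\delta_k\ge0$, and hence $V_{k+1}\le V_k$.

If $\nu_k\le7$, then the set $\{n_k>7\}$ has measure at most $1/2$. The Cauchy–Schwarz inequality gives $V_{k+1}\le V_k+1\le8+\sqrt{Q_k/2}$. Considering the step at which $V$ is first attained, we find

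$$V\le8+\sqrt{Q/2}.$$

*Step 4 (The second moment).* Let $\Delta=n_k(s)-n_k(s')$. Then $K\Delta\le12-|\Delta|$. By (3.2) and antisymmetry,

$$Q_{k+1}\le Q_k+1+\iint K\Delta\le Q_k+13-\iint|\Delta|.$$

Thus $Q_{k+1}>Q_k$ forces $\iint|\Delta|<13$. In that case,

$$Q_k=V_k^2+\tfrac12\iint\Delta^2\le V^2+\tfrac{13}2X.$$

It follows that $Q\le V^2+\frac{13}2(2V+7)+13\le(V+8)^2$.

*Step 5 (Conclusion).* Steps 3 and 4 give $V\le8+(V+8)/\sqrt2$, so $V<47$ and $X\le101$, independently of the horizon. Hence $N_k\le113$ for all $k$. Within a period, the values change by at most $3$.

(b) Start instead from the uniform prestress $r=w=-\tau$ with $\tau\ge1/2$, and apply $u=U$ on $[0,2)$. In the triangle $x<t<2-x$, set

$$r=2U+\tau-\tfrac{t+x}2,\qquad w=-\tau+\tfrac{t-x}2,\qquad f=1.$$

There $r-w=2U+2\tau-t>0$. Before the triangle, set $r=w=-\tau$, and after it, set $r=w=\tau+2U-1$, with $f=0$ in both regions. Then $w$ is continuous across $t=x$, $r$ is continuous across $t=2-x$, and the boundary conditions hold. So this is the solution.

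Starting with $\tau=1/2$ and iterating with alternating signs, we obtain a solution for the given square wave. Its torque at the bit has modulus $1/2+k(2U-1)$ on $(2k-1,2k+1)$.

Compare it with the solution from rest, using (2.4) with $\varphi(s)=(|s|-1/2)_+^2$. The boundary terms vanish, because $\tilde r=-\tilde w$ at $x=0$ and $\tilde r=\tilde w$ at $x=1$. Hence the two solutions differ by at most $1/2$ for all times. ∎

We have not tried to optimize the constant $116$.

### 3.3 The breakaway torque

Let $U_*(A)$ be the infimum of all $U$ for which some $U$-admissible input gives $y\not\equiv0$ in (2.1)–(2.3).

**Corollary 3.4.** The number $U_*(A)$ does not depend on $m$ or $H_0$, and

$$\tfrac13\le U_*(A)\le\min\big\{\tfrac{1+A}3,\tfrac12\big\}.$$

In particular, $U_*(0)=1/3$. Moreover, $U_*(A)=1/2$ for all $A\ge116$.

*Proof.* By uniqueness, $y\equiv0$ if, and only if, the solution for the locked bit satisfies $|r(1,\cdot)|\le A$. Now apply Theorems 3.2 and 3.3. ∎

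## 4 Controller design

We first record the cost of exact tracking.

**Proposition 4.1.** If $y(t)=\Omega>0$ for all $t\ge t_0$, then $u(t)=1+H(\Omega)$ for $t>t_0+1$.

*Proof.* We claim that

$$r=H(\Omega)+\Omega+1-x,\qquad w=H(\Omega)-\Omega+1-x\qquad\text{for }t>t_0+1-x.$$

For $x=1$, this follows from (2.2) and (2.3). Suppose that it holds for $x=x_0$. For $x_0-\Omega<x<x_0$ and $t>t_0+1-x$, the bound $|f|\le1$ gives $r-w\ge2\Omega-2(x_0-x)>0$. So $f=1$ in this region, and the claim extends to it. Finitely many such steps reach $x=0$. ∎

To save torque, we send short forward pulses down the string. Between the pulses, the upper part of the string slips backward and the middle part sticks, so that the wall carries the load. The inertia of the bit averages the pulses to a steady rotation.

The design parameters are $a\in(0,1)$ and $\theta\in(0,1/2)$. We set

$$b=\Omega/\theta,\qquad P=1+H(\Omega)-(3-2\theta)\Omega,\qquad u_0=P-(2-\theta)a,\qquad u_1=u_0+a+b.$$

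**Assumption 4.2.** $a+b<1$, $\ u_0>-U$ and $u_1<U$.

This implies $\Omega<(a+b)/2<U$.

A *switching signal of mesh $p\ge0$* is a measurable function $\chi:\mathbb R_{\ge0}\to\{0,1\}$ such that $\chi-\theta$ has a primitive $\zeta$ with

$$|\zeta(t)|\le\eta(t):=p+e^{-t}.$$

For $p>0$, one may take a $p$-periodic signal with duty cycle $\theta$. For $p=0$, one may set $\chi=1$ exactly on the first $\theta$-fraction of each interval $[\ln n,\ln(n+1))$, $n\ge1$. The controller is

$$\boxed{\ v(t)=P-2a+2(a+b)\chi(t),\qquad u(t)=\operatorname{sat}_U\big(v(t)-z(t)\big).\ }\tag{4.1}$$

Apart from the saturation and the choice of $v$, this is the impedance matching feedback of [3]. Since $z=u-w(0,\cdot)$, it is equivalent to

$$r(0,t)=2\operatorname{sat}_U\!\Big(\tfrac{v(t)+w(0,t)}2\Big)-w(0,t).\tag{4.2}$$

By Proposition 2.2, the closed-loop system has a unique global solution.

**Theorem 4.3.** Let Assumptions 2.1 and 4.2 hold. Then there exist $C,p_0>0$ such that, for every switching signal of mesh $p\in[0,p_0]$, the solution of (2.1)–(2.3), (4.1) has the following properties:

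(i) $r$ and $w$ are bounded, and $|u|\le U$.

(ii) $|y(t)-\Omega|\le C\big((1+t)^{-1/4}+p^{1/6}\big)$ for all $t\ge0$.

*Proof.* The constants $C$ and those implied in $O(\cdot)$ may depend on $m,H,U,\Omega,a,\theta$, but not on $p$ or $\chi$. We decrease $p_0\le 1$ finitely many times. Since $u$, $f$ and $h$ are bounded, the solution is bounded on every fixed time interval, uniformly in $\chi$.

*Step 1 (An approximate solution).* We use the principle that fast oscillations in different characteristic families average independently, cf. [10]. For $i,j\in\{0,1\}$, define

$$F_{ij}(x)=\begin{cases}-1,&\text{if }i=0\text{ and }x<a,\\-1,&\text{if }(i,j)=(0,1)\text{ and }x>1-b,\\ +1,&\text{otherwise.}\end{cases}$$

With $d_1=(a-x)_+$ and $d_2=(x-1+b)_+$, let

$$
\begin{aligned}
R_0&=P-x-2d_1+2\theta d_2,& R_1&=P-x+2b,\\
W_0&=P-x-2(1-\theta)d_1,& W_1&=W_0+2(1-\theta)d_2.
\end{aligned}
$$

Direct calculation gives the averaged transport equations

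$$R_i'=-\theta F_{i1}-(1-\theta)F_{i0},\qquad W_j'=-\theta F_{1j}-(1-\theta)F_{0j},\tag{4.3}$$

the boundary relations

$$R_i(0)+W_j(0)=2u_i,\qquad R_i(1)-W_i(1)=2\Omega,\qquad\theta R_1(1)+(1-\theta)R_0(1)=\Omega+H(\Omega),\tag{4.4}$$

and

$$R_1-W_j\ge2\Omega,\qquad R_0-W_0=2\theta(d_2-d_1),\qquad R_0-W_1=-2\theta d_1-2(1-2\theta)d_2.\tag{4.5}$$

In particular, $F_{ij}\in\operatorname{Sgn}(R_i-W_j)$.

For $t\ge2$, let $i=\chi(t-x)$ and $j=\chi(t+x-2)$, and set $r^0=R_i(x)$, $w^0=W_j(x)$ and $f^0=F_{ij}(x)$. Note that $r^0(0,t)=v(t)$, and that $i=j=\chi(t-1)$ at $x=1$. Define

$$y^*(t)=\Omega+m^{-1}\big(R_1(1)-R_0(1)\big)\zeta(t-1).$$

For $t\ge4$, let $r^*,w^*$ solve the two transport equations in (2.1) with the source $f^0$ and the boundary values

$$r^*(0,t)=v(t),\qquad w^*(1,t)=r^*(1,t)-2y^*(t).$$

Along a descending line, $i$ is constant. By (4.3), the derivative of $r^*-r^0$ along this line is $-(F_{i1}-F_{i0})(j-\theta)$. The first factor is a step function of $x$, and the second has a primitive of size $O(\eta)$. The same argument applies on ascending lines. With (4.4), we obtain

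$$|r^*-r^0|+|w^*-w^0|+|y^*-\Omega|\le C\eta.$$

Hence we can fix $\sigma\in(0,1]$, $t_1\ge4$ and $p_0$ such that, for $t\ge t_1$,

$$|v(t)+w^*(0,t)|\le2U-\sigma,\qquad0<y^*(t)\le\tfrac{U+\Omega}2.\tag{4.6}$$

By (4.4), we also have $m\dot y^*=r^*(1,\cdot)-y^*-H(y^*)+O(\eta)$.

Let $\tilde r=r-r^*$, $\tilde w=w-w^*$, $\tilde y=y-y^*$, $\tilde h=h-H(y^*)$ and $g=f^0-f$. Then $|g|\le2$ and

$$(\partial_t+\partial_x)\tilde r=g,\qquad(\partial_t-\partial_x)\tilde w=-g,\qquad \tilde r(1,\cdot)-\tilde w(1,\cdot)=2\tilde y,\tag{4.7}$$

$$m\dot{\tilde y}=\tilde r(1,\cdot)-\tilde y-\tilde h+O(\eta).\tag{4.8}$$

*Step 2 (Dissipation).* The approximate solution sticks on the set

$$\mathcal N=\{(x,t):a\le x\le1-b,\ \chi(t-x)=0\}.$$

There $f^0=1$, so $g\ge0$ on $\mathcal N$. Define

$$D(t)=|\tilde w(0,t)|+\tilde h(t)_++\int_{\{x:\,(x,t)\notin\mathcal N\}}|g(x,t)|\,dx.$$

By (4.8), the identity (2.5) holds up to a term $O(\eta|\tilde y|)$. Let $\varepsilon\in(0,\sigma]$. We estimate the three contributions to (2.5) separately.

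At the top, (4.2) and (4.6) give $|\tilde r|\le(|\tilde w|-\sigma)_+$. Hence

$$\tilde w^2-\tilde r^2\ge\min\{\tilde w^2,\sigma|\tilde w|\}\ge\varepsilon|\tilde w|-\varepsilon^2\qquad\text{at }x=0.$$

In the interior, $g(r-w)\le0$ and $g(r^0-w^0)=|g|\,|r^0-w^0|$. Therefore

$$g(\tilde r-\tilde w)\le-|g|\,|r^0-w^0|+C\eta.$$

By (4.5), outside $\mathcal N$ we have $|r^0-w^0|\ge\varepsilon$, except for $x$ in a set of measure at most $C\varepsilon$.

At the bit, Assumption 2.1 and $y^*>0$ give $\tilde h\tilde y\ge0$ and $\tilde h_+\le C\tilde y_+$. Hence $4\tilde h\tilde y\ge\varepsilon\tilde h_+-C\varepsilon^2$.

Altogether,

$$\dot E\le-\varepsilon D+C\varepsilon^2+C\eta\,(1+E).\tag{4.9}$$

Letting $\varepsilon\to0$ gives $\dot E\le C\eta(1+E)$. By Gronwall's lemma, there is $E_1\ge1$, independent of $p$ and $\chi$, such that $E<E_1$ for $t_1\le t\le t_1+1/p$, where $1/0=\infty$. Let $T^*\in[t_1+1/p,\infty]$ be the first time after $t_1$ at which $E=E_1$. In the remaining steps we work on $[t_1,T^*)$.

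Let $I$ be a subinterval of length $\tau$. Let $\varepsilon\in(0,\sigma]$ satisfy $\varepsilon^2\ge p$, and put $\Lambda=1/\varepsilon+\varepsilon\tau$. Integration of (4.9) gives

$$\int_I(D+\eta)\,dt\le C\Lambda.\tag{4.10}$$

*Step 3 (The sticking region).* The dissipation does not control $\mathcal G:=\iint_{\mathcal N\cap\{t\in I\}}g\ge0$. We bound this quantity by means of the bit equation. At the endpoints of $I$, the $L^1$ norms of $\tilde r,\tilde w$ and the value of $\tilde y$ are bounded, since $E\le E_1$. They contribute $O(1)$ to the following estimates.

Integrate the first equation in (4.7) over $(0,1)\times I$, and recall that $|\tilde r(0,t)|\le|\tilde w(0,t)|$. This gives $\int_I\tilde r(1,t)\,dt\ge\mathcal G-C\Lambda$. Then (4.8) and (4.10) yield

$$\int_I\tilde y\,dt\ge\mathcal G-C\Lambda.\tag{4.11}$$

The descending lines with $i=1$ do not meet $\mathcal N$. Hence $\int_I\chi(t-1)|\tilde r(1,t)|\,dt\le C\Lambda$.

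Next, follow an ascending line from $(1,t)$ to the top or to the end of $I$. The value $\tilde w(1,t)$ equals the final value of $\tilde w$ plus the integral of $g$ along the line. Since $g\ge0$ on $\mathcal N$, we get $\int_I\tilde w(1,t)_-\,dt\le C\Lambda$. The last relation in (4.7) now gives

$$\int_I\chi(t-1)\,\tilde y(t)\,dt\le C\Lambda.\tag{4.12}$$

By (4.7), (4.8) and $E\le E_1$, the integral of $|\dot{\tilde y}|$ over any subinterval of length at most $1$ is bounded by $C$. Integration by parts with the primitive $\zeta$ therefore gives

$$\Big|\int_I(\chi(t-1)-\theta)\,\tilde y(t)\,dt\Big|\le C(1+p\tau)\le C\Lambda.$$

Together with (4.11) and (4.12), this proves $\mathcal G\le C\Lambda$.

Thus the integral of $|g|$ over $(0,1)\times I$ is at most $C\Lambda$. Integrating (4.7) along characteristics towards the top, we bound $\int_I(|\tilde r|+|\tilde w|)(x,t)\,dt$ by $C\Lambda$, uniformly in $x$. Moreover, (4.8) and $\tilde h\tilde y\ge0$ give

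$$m\tfrac{d}{dt}|\tilde y|\le|\tilde r(1,\cdot)|-|\tilde y|+C\eta.\tag{4.13}$$

Consequently,

$$\sup_{x\in[0,1]}\int_I\big(|\tilde r(x,t)|+|\tilde w(x,t)|+|\tilde y(t)|\big)\,dt\le C\Lambda.\tag{4.14}$$

*Step 4 (A pointwise bound).* For $t\in[t_1+1,T^*)$, (4.13) implies

$$|\tilde y(t)|\le C\int_{t-1}^t\big(|\tilde y|+|\tilde r(1,\cdot)|+\eta\big).$$

By (4.10) and (4.14), the sum of $\max_{[2k,2k+2]}|\tilde y|$ over any $n$ consecutive periods in $[t_1+1,T^*)$ is at most $C(1/\varepsilon+\varepsilon n)$. Fix $\varepsilon$ so small that $C\varepsilon\le(U-\Omega)/2$, and require $p_0\le\varepsilon^2$. With (4.6), we find that every such sum satisfies

$$\sum_k\Big(\max_{[2k,2k+2]}|y|-U\Big)\le C.\tag{4.15}$$

As $y$ is bounded on $[t_1,T^*)$, Lemma 2.3 applies with a fixed $B$. Suppose that $N_k(s)>3B+2U+\|v\|_\infty$. When the path $s$ reaches the top, the input saturates, and (4.2) gives $|r|=|w|-2U$. Since $K\le1$, Lemma 2.3(b) yields

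$$N_{k+1}(s)\le N_k(s)-2U+2\max_{[2k,2k+2]}|y|.$$

In every period, $N_{k+1}(s)\le N_k(s)+B$. Sum these inequalities from the last index at which $N_k(s)$ was below the above level, or from the first period in $[t_1+1,T^*)$ if there is no such index. By (4.15), $N_k\le C$. Hence $|r|,|w|\le C$ on $[t_1,T^*)$.

*Step 5 (Convergence).* By Step 4,

$$E\le C\Big(\int_0^1(|\tilde r|+|\tilde w|)\,dx+|\tilde y|\Big).$$

So (4.14) gives $\int_IE\,dt\le C\Lambda$. Let $t_2=2\max\{t_1,\sigma^{-2}\}$, and require $p_0\le\min\{\sigma^3,1/t_2\}$. For $t\in[t_2,T^*)$, choose

$$\tau=\min\{t/2,\,p^{-2/3}\},\qquad\varepsilon=\tau^{-1/2},\qquad I=[t-\tau,t].$$

These choices are permitted in (4.10), and $\Lambda=2\sqrt\tau$. Hence $E\le C\tau^{-1/2}$ at some point of $I$. Since $\dot E\le C\eta$, it follows that

$$E(t)\le C\big(\tau^{-1/2}+p\tau+e^{-t/2}\big)\le C\big(t^{-1/2}+p^{1/3}\big).$$

If $T^*$ were finite, then $T^*>1/p\ge t_2$ and $E_1=E(T^*)\le Cp^{1/3}$. This is impossible for small $p_0$. So $T^*=\infty$. Step 4 now gives (i), and (ii) follows from $|y-\Omega|\le C\sqrt E+C\eta$. ∎

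**Corollary 4.4.**

(a) Let $U>\max\{(1+A)/3,A\}$. For every sufficiently small $\Omega>0$, there are $a$, $\theta$ and $C$ with the following properties. For each $\lambda>0$, the controller (4.1) with a suitable periodic switching signal achieves
$$|y(t)-\Omega|<C(1+t)^{-1/4}+\lambda\qquad\text{for all }t\ge0.$$
With a switching signal of mesh $0$, it achieves $y(t)\to\Omega$.

(b) Let $A=0$. Then there is a $U$-admissible input for which $y(t)$ converges to a nonzero constant if, and only if, $U>1/3$.

*Proof.* (a) The hypothesis allows us to choose $a\in(0,1)$ with

$$1+A-U<a<\tfrac12(1+A+U).$$

If first $\Omega$ and then $\theta$ tend to zero, then $b\to0$, $u_0\to1+A-2a>-U$ and $u_1\to1+A-a<U$. So Assumption 4.2 holds for a small fixed $\theta$ and all sufficiently small $\Omega$. Apply Theorem 4.3 with $Cp^{1/6}<\lambda$, or with $p=0$.

(b) Combine (a) with Theorem 3.2(a). ∎

## 5 An example

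Let $H=0$ and $\Omega=1/200$. By Proposition 4.1, exact tracking requires $u=1$. For the controller (4.1), choose $\theta=0.1$ and $a=0.72$. Then

$$b=0.05,\qquad P=0.986,\qquad u_0=-0.382,\qquad u_1=0.388.$$

Assumption 4.2 holds with $U=0.4$. With a switching signal of mesh $0$, the bit velocity therefore converges to $\Omega$, although the input never exceeds $40\%$ of the wall friction.

In this case, (4.10) holds for all small $\varepsilon>0$. It shows that the time average of $|\tilde w(0,\cdot)|$, and hence that of $|\tilde r(0,\cdot)|$, tends to zero. The time average of $u$ thus tends to

$$\theta u_1+(1-\theta)u_0=-0.305.$$

The bit rotates forward while the mean applied torque points backward.

## 6 Conclusion

For a uniform drill string with Coulomb wall friction that starts unstressed and at rest, we have identified three torque levels. Up to $M/3$, nothing reaches the bit. Up to $M/2$, and no further, the torque on a locked bit is bounded for all inputs. Exact steady rotation takes at least $M$. If the bit has no static friction, then every torque bound above the first level already permits asymptotic tracking of slow constant speeds.

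Several questions remain open. We have not determined the breakaway torque for $0<A<116M$, nor whether the condition $U>\max\{(M+A)/3,A\}$ is necessary for tracking when $A>0$. The controller requires knowledge of the friction level, and its error bound tends to zero only as the switching frequency grows. It would be useful to know the least torque for a given actuator bandwidth and a given speed.
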